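\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\Rc}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\title{Kernel-Based Mean Field Games beyond the Hilbert-Schmidt Class:\\
Existence and Nonexistence for Singular Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the Hilbert-Schmidt hypothesis in the existence theorem of Wang and Xia for heterogeneous mean field games. We keep their other hypotheses, including the smallness condition that provides an invariant ball, and let the interaction be a bounded operator on $L^2$. For a scalar translation-invariant operator $\K_0$ on a torus, the theorem remains true for all compact perturbations of $\K_0$ and all state dimensions if and only if $\K_0$ is compact. If $\K_0$ is noncompact and symmetric or antisymmetric, an arbitrarily small constant matrix kernel suffices as the perturbation. The counterexamples exist in every state dimension at least six and have unique best responses. When the running coupling satisfies an explicit bound, the essential norm of $\K_0$ gives the exact threshold for the terminal coupling. On the unit interval, the theorem extends to the noncompact kernel $1/(\theta+\theta')$, whereas in dimension at least six it fails, with no perturbation, for the principal-value kernel $1/(\theta-\theta')$. For convolution with a Cantor measure of ratio $1/\omega<1/2$, it holds in all dimensions and for all added constant kernels exactly when $\omega$ is not a Pisot number.
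\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} replace a large stochastic differential game by a control problem and a consistency condition. When the agents carry a type, the consistency condition involves an operator that converts the states of all types into the environment of each type.

Existence results for such models follow two routes. Contraction and monotonicity arguments give existence together with uniqueness \cite{BWZ,CH,CS}. Compactness arguments give existence alone and therefore cover games with several equilibria. In this way Lacker and Soret \cite{LS} treat nonnegative integrable kernels, with bounded coefficients and a compact action set, and Djete \cite{Dj} treats measurable graphons with values in a compact set. Noncompact interactions also arise, through the own-cluster term of \cite{CH} and in the limits of expander graphs studied in \cite{ZC}.

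Wang and Xia \cite{WX} take the second route for nonlinear games in which an operator $\K$ acts on the profile of mean states. They assume that $\K$ is Hilbert-Schmidt, impose a smallness condition that yields an invariant ball, and apply Schauder's theorem. The smallness condition involves only the norm of $\K$, so their statement makes sense for every bounded operator on $L^2$. The present paper asks for which operators it is true.

A Hilbert ball has continuous, and even Lipschitz, self-maps without fixed points \cite{Ka,LSt}, but this does not answer the question. A consistency map is composed of a prescribed linear operator and a response that acts on each type separately, and we shall see that some noncompact operators always produce an equilibrium. Nor can a counterexample come from a resonance of a linear-quadratic game, since the smallness condition excludes it.

To our knowledge, the closest negative results lie outside mean field game theory. Khan, Rath and Sun \cite{KRS} construct nonatomic games without pure equilibria, in which best responses are multivalued. Ochs and Oseledets \cite{OO}, Simon \cite{Si}, and Hellman and Levy \cite{HL} rule out measurable fixed points or equilibria in models where each point is linked to at most countably many others. In our games the best response is unique, and the interaction may give zero weight to every single type.

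Two ideas are borrowed from this literature. As in \cite{Ka}, a forcing term is active only while the unknown is small. As in \cite{KRS}, it oscillates faster and faster in the type variable as it fades. The additional ingredients are a saturation that rotates its argument, which makes the equation monotone for every self-adjoint interaction, and the use of time to extract an infinite-rank damping term from a single population average.

Our results are the following. All of them concern games satisfying the remaining hypotheses of the existence theorem in \cite{WX}.

\begin{itemize}
\item
Let $\K_0$ be a scalar translation-invariant operator on a torus. Equilibria exist for all compact perturbations of $\K_0$ and all state dimensions $k$ if and only if $\K_0$ is compact. Otherwise there are counterexamples for every $k\ge6$ and every horizon. If $\K_0$ is symmetric or antisymmetric, the perturbation can be an arbitrarily small constant matrix kernel (Theorem~\ref{thm:torus}).

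\item
The two inequalities used for uniqueness in \cite[Remark 2.3]{WX} imply existence when the norm of $\K$ is replaced by its essential norm (Theorem~\ref{thm:exist}). For each noncompact $\K_0$ as above, suitably perturbed and with $k\ge6$, the terminal inequality cannot be relaxed by any factor larger than one.

\item
Existence also holds whenever $\K$ is compact from $L^2$ to $L^1$. For the kernels $\operatorname{sgn}(\theta-\theta')|\theta-\theta'|^{-s}$ on $[0,1]$, the theorem of \cite{WX} covers $0\le s<1/2$. It remains true for $s<1$, and it is false at $s=1$ when $k\ge6$, with no perturbation (Proposition~\ref{prop:power}).
\end{itemize}

The positive statements use classical fixed-point methods, in the spirit of Darbo \cite{Da} for the essential norm. The main contribution is the construction that matches them.

Section~\ref{sec2} fixes the model and solves a family of linear-quadratic control problems. Section~\ref{sec3} proves the existence and nonexistence theorems. Section~\ref{sec4} applies them to explicit singular kernels, and Section~\ref{sec5} records what remains open.

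\section{Preliminaries}\label{sec2}

\subsection{Notation and Functional Setting}

Let $(\Theta,\lambda)$ be a Polish probability space and put $L^2_k=L^2(\Theta;\R^k)$. For a bounded operator $\K$ on $L^2_k$, its norm and essential norm are
$$
\kappa=\|\K\|,\qquad \alpha=\inf\{\|\K-\mathcal C\|:\ \mathcal C\text{ compact}\}.
$$
A \emph{scalar} operator is a bounded operator $\K_0$ on $L^2_1$, and $\K_0^{(k)}$ denotes its componentwise action on $L^2_k$. When $\R^2$ is identified with $\C$, the operator $\K_0^{(2)}$ is the complexification of $\K_0$, which we again call $\K_0$. On $L^2(\Theta;\C)$ we use the real inner product $(u,v)=\operatorname{Re}\int u\bar v\dd\lambda$.

Fix $T>0$. For $v\in L^2([0,T],\mathrm dt+\delta_T;\R^k)$, write
$$
|v|_T^2=|v(T)|^2+\int_0^T|v(t)|^2\dd t.
$$
Let $\mathbb L$ be the Hilbert space of type-indexed paths $m$ with $\|m\|_{\mathbb L}^2=\int|m_\cdot(\theta)|_T^2\dd\lambda<\infty$, and let $\mathbb V=H^1(0,T;L^2_k)\subset\mathbb L$. Operators on $L^2_k$ act on both spaces at each time separately.

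\subsection{The Game with a Bounded Interaction Operator}

Given $m\in\mathbb L$, an agent of type $\theta$ chooses a square-integrable progressively measurable control $u$ with values in a nonempty closed convex set $U$. The agent maximizes
$$
\E\Big[\int_0^Tf(t,X_t,u_t,m_t(\theta),\theta)\dd t+g(X_T,m_T(\theta),\theta)\Big]
$$
subject to
$$
\mathrm dX_t=b(t,X_t,u_t,m_t(\theta),\theta)\dd t+\sigma\dd W_t,\qquad X_0=\xi^\theta .
$$
Here $X_t\in\R^k$, the matrix $\sigma$ is constant and invertible, and the filtration is generated by $\mathcal F_0$ and an independent Brownian motion $W$. An \emph{equilibrium} consists of $m\in C([0,T];L^2_k)$ and optimal controls for almost all types whose mean states $x_t(\theta)=\E X_t^\theta$ satisfy $m_t=\K x_t$.

The first assumption collects Assumptions 2.1, 2.2 and 2.4--2.6 of \cite{WX}. All bounds are uniform in $(t,\theta)$.

\begin{assumption}\label{as:main}
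\leavevmode
\begin{enumerate}
\item[(a)] The initial states are jointly measurable and $\mathcal F_0$-measurable, and $\int\E|\xi^\theta|^2\dd\lambda<\infty$.
\item[(b)] The functions $b,f,g$ and their $x$-derivatives are measurable, and continuous in $(x,u,m)$. The derivative $\partial_xb$ is bounded, $b,\partial_xf,\partial_xg$ grow at most linearly, and $f,g$ at most quadratically.
\item[(c)] The Hamiltonian $H=\langle b,p\rangle+f$ is strictly concave in $u$ and tends to $-\infty$ as $|u|\to\infty$. Its maximizer $\hat u$ is measurable and grows at most linearly. The maximized Hamiltonian is $C^1$ in $(x,p)$, with $p$-derivative $B=b|_{u=\hat u}$ and $x$-derivative $F=\partial_xH|_{u=\hat u}$.
\item[(d)] The functions $B$, $F$ and $\Gamma=\partial_xg$ are bounded at the origin and Lipschitz in $(x,p,m)$. When only $m$ varies, $|\Delta B|+|\Delta F|\le L_m|\Delta m|$ and $|\Delta\Gamma|\le L_{\Gamma,m}|\Delta m|$.
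\item[(e)] There are $\beta,\nu>0$ and $\beta_p\ge0$ such that, when $m$ is fixed,
$$
\langle\Delta B,\Delta p\rangle-\langle\Delta F,\Delta x\rangle\ge\beta|\Delta x|^2+\beta_p|\Delta p|^2,
\qquad
\langle\Delta\Gamma,\Delta x\rangle\le-\nu|\Delta x|^2 .
$$
\end{enumerate}
\end{assumption}

By \cite{PW}, for almost every type the forward-backward system
\begin{equation}\label{eq:fbsde}
\mathrm dX_t=B\dd t+\sigma\dd W_t,\quad
\mathrm dp_t=-F\dd t+q_t\dd W_t,\quad
X_0=\xi^\theta,\quad p_T=\Gamma(X_T,m_T(\theta),\theta),
\end{equation}
with $B,F$ evaluated at $(t,X_t,p_t,m_t(\theta),\theta)$, has a unique square-integrable solution. The second assumption is the smallness condition of \cite[Theorem 3.6]{WX}.

\begin{assumption}\label{as:small}
There are constants $C_1,C_2$ with $C_2(1+T)\kappa^2<1$ such that, for all $m\in C([0,T];L^2_k)$,
\begin{equation}\label{eq:apriori}
\int_\Theta\E\Big[\sup_t|X_t^\theta|^2+\sup_t|p_t^\theta|^2+\int_0^T|q_t^\theta|^2\dd t\Big]\dd\lambda\le C_1+C_2\|m\|_{\mathbb L}^2 .
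\end{equation}
\end{assumption}

We allow any constants for which \eqref{eq:apriori} holds in the game at hand, which is all that the proof in \cite{WX} uses. Thus $C_2$ controls the growth of the response and need not control its Lipschitz constant.

\begin{definition}
A game is \emph{admissible} for $\K$ if Assumptions~\ref{as:main} and~\ref{as:small} hold. The operator $\K$ has the \emph{existence property} if every admissible game, on every horizon, has an equilibrium.
\end{definition}

In these terms, \cite[Theorem 3.6]{WX} says that Hilbert-Schmidt operators have the existence property.

\subsection{The Mean Response}

Let $(\Rc m)_t(\theta)=\E X_t^\theta$, where $X^\theta$ solves \eqref{eq:fbsde}. We use three facts about admissible games. They follow from the type-by-type estimates in \cite[Lemmas 3.1 and 3.3]{WX} and the verification result \cite[Proposition 3.2]{WX}, whose proofs treat $m$ as a given path and do not use the kernel. First, for $m,m'\in\mathbb L$ and almost every $\theta$,
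\begin{equation}\label{eq:lip}
|(\Rc m-\Rc m')(\theta)|_T\le C|(m-m')(\theta)|_T,\qquad
\|\Rc m\|_{\mathbb V}\le C(1+\|m\|_{\mathbb L}).
\end{equation}
Second, \eqref{eq:apriori} and the density of continuous paths give
\begin{equation}\label{eq:growth}
\|\Rc m\|_{\mathbb L}\le c_0+c_1\|m\|_{\mathbb L},\qquad c_1=\sqrt{C_2(1+T)},\quad c_1\kappa<1 .
\end{equation}
Third, \eqref{eq:fbsde} describes the unique optimal control. Hence the mean states of equilibria are exactly the solutions of
\begin{equation}\label{eq:fixed}
x=\Rc(\K x),\qquad x\in\mathbb V .
\end{equation}

Our counterexamples belong to a family in which $\Rc$ is explicit. Fix $\eta\in(0,1)$ and set
$$
\varepsilon=\eta\tanh T,\quad \nu=1-\eta,\quad
\phi(t)=\frac{\sinh t}{\sinh T},\quad
\psi(t)=\cosh(T-t)+\frac\nu\varepsilon\sinh(T-t).
$$
Let $d(t,m,\theta)$ and $h(m,\theta)$ be measurable $\R^k$-valued functions, Lipschitz in $m$ with constants $\ell_d$ and $\ell_h$. Suppose that $d(t,0,\theta)=0$ and that $h$ is bounded. Take $U=\R^k$, $\sigma=I$, $\xi^\theta=0$, and
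\begin{equation}\label{eq:game}
b=u+\psi d,\qquad
f=-\frac\varepsilon2\big(|u|^2+|x|^2\big)-\varepsilon\dot\psi\langle x,d\rangle,\qquad
g=-\frac\nu2|x|^2+\langle x,h\rangle .
\end{equation}

\begin{lemma}\label{lem:family}
The game \eqref{eq:game} satisfies Assumption~\ref{as:main} with $\beta=\varepsilon$, $\beta_p=1/\varepsilon$, $\nu=1-\eta$, $L_m=C\ell_d$ and $L_{\Gamma,m}=\ell_h$. It satisfies \eqref{eq:apriori} with $C_2=C\ell_d^2$. Here $C$ depends only on $T,\eta,k$. Moreover,
\begin{equation}\label{eq:response}
(\Rc m)_t(\theta)=\phi(t)\,h(m_T(\theta),\theta)+\psi(t)\int_0^td(r,m_r(\theta),\theta)\dd r .
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat u=p/\varepsilon$, $B=p/\varepsilon+\psi d$, $F=-\varepsilon(x+\dot\psi d)$ and $\Gamma=-\nu x+h$, which gives the first assertion. System \eqref{eq:fbsde} is a fixed linear monotone system with additive inputs $d$ and $h$. The integrand in \eqref{eq:apriori} is therefore at most $C(1+|h|^2+\int_0^T|d|^2\dd t)$. Since $h$ is bounded and $|d|\le\ell_d|m|$, the second assertion follows.

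The means $x=\E X$ and $\bar u=\E p/\varepsilon$ solve
$$
\dot x=\bar u+\psi d,\qquad \dot{\bar u}=x+\dot\psi d,\qquad x(0)=0,\qquad \varepsilon\bar u(T)+\nu x(T)=h .
$$
Both $\phi$ and $\psi$ equal their second derivatives, and
$$
\varepsilon\dot\phi(T)+\nu\phi(T)=1,\qquad \varepsilon\dot\psi(T)+\nu\psi(T)=0 .
$$
Hence $x=\phi h+\psi\int_0^td$, $\bar u=\dot\phi h+\dot\psi\int_0^td$ is a solution. Two solutions differ by $(\phi z,\dot\phi z)$ for some $z\in\R^k$, and the terminal condition forces $z=0$.
\end{proof}

\section{Existence and Nonexistence of Mean Field Nash Equilibria}\label{sec3}

We first extend the existence theorem in two directions. We then construct an equation on $L^2(\Theta;\C)$ that has no solution and realize it as the consistency condition of an admissible game. For translation-invariant operators, the two parts meet.

\subsection{Existence without the Hilbert-Schmidt Property}

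The quantitative statements use the following bound on the running coupling:
\begin{equation}\label{eq:running}
\beta_p>0,\qquad \beta>L_m\alpha+\frac{L_m^2\alpha^2}{4\beta_p}.
\end{equation}

\begin{lemma}\label{lem:gain}
Suppose that Assumption~\ref{as:main} and \eqref{eq:running} hold and that $L_{\Gamma,m}\alpha\le\nu$. Then there are $\alpha'>\alpha$ and $w_1,w_2>0$ such that $\Rc$ is $(1/\alpha')$-Lipschitz for the norm
$$
\|m\|_*^2=w_1\int_0^T\|m_t\|^2\dd t+w_2\|m_T\|^2 .
$$
\end{lemma}

\begin{proof}
Fix a type and compare the solutions of \eqref{eq:fbsde} for two environments. It\^o's formula for $\langle\Delta X,\Delta p\rangle$ and Assumption~\ref{as:main}(d),(e) give
\begin{multline*}
\E\Big[\nu|\Delta X_T|^2+\int_0^T\big(\beta|\Delta X|^2+\beta_p|\Delta p|^2\big)\dd t\Big]\\
\le\E\Big[L_{\Gamma,m}|\Delta m_T||\Delta X_T|+L_m\int_0^T|\Delta m|\big(|\Delta X|+|\Delta p|\big)\dd t\Big].
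\end{multline*}
The forward equation gives $|\Delta X_T|^2\le C\int_0^T(|\Delta X|^2+|\Delta p|^2+|\Delta m|^2)\dd t$. Add $\delta/C$ times its expectation, where $0<\delta<\beta_p$, and put
$$
w_1=\beta-\delta-\tfrac12L_m\alpha',\qquad w_2=\nu+\delta/C-\tfrac12L_{\Gamma,m}\alpha'.
$$
Young's inequality yields
$$
\E\Big[w_1\int_0^T|\Delta X|^2\dd t+w_2|\Delta X_T|^2\Big]
\le\frac1{\alpha'^2}\Big[w_1'\int_0^T|\Delta m|^2\dd t+w_2'|\Delta m_T|^2\Big],
$$
where
$$
w_1'=\tfrac12L_m\alpha'+\frac{L_m^2\alpha'^2}{4(\beta_p-\delta)}+\delta\alpha'^2,\qquad w_2'=\tfrac12L_{\Gamma,m}\alpha' .
$$
Choose $\delta$ small and then $\alpha'>\alpha$ close to $\alpha$, so that $w_1'<w_1$ and $w_2'<w_2$. Jensen's inequality and integration over $\Theta$ finish the proof.
\end{proof}

\begin{theorem}\label{thm:exist}
An admissible game has an equilibrium in each of the following cases:
\begin{enumerate}
\item[(a)] $\K$ is compact as an operator from $L^2_k$ to $L^1(\Theta;\R^k)$;
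\item[(b)] \eqref{eq:running} holds and $L_{\Gamma,m}\alpha\le\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=c_0/(1-c_1\kappa)$.

(a) By \eqref{eq:lip} and \eqref{eq:growth}, the map $\Rc\K$ preserves
$$
\mathcal B=\{x\in\mathbb V:\ \|x\|_{\mathbb L}\le r,\ \|x\|_{\mathbb V}\le C(1+\kappa r)\}.
$$
This convex set is compact and metrizable in the weak topology of $\mathbb V$. Suppose that $x^n\rightharpoonup x$ in $\mathcal B$, and let $z^n=\K(x^n-x)$. Then $z^n$ is bounded in $\mathbb V$, and $z^n_t\to0$ in $L^1$ for each $t$. For a finite grid $(t_j)$ of mesh $\tau$,
$$
\sup_t|z^n_t(\theta)|\le\sum_j|z^n_{t_j}(\theta)|+\sqrt\tau\,\|\dot z^n(\theta)\|_{L^2(0,T)} .
$$
Integrating, and letting first $n\to\infty$ and then $\tau\to0$, we obtain $\int|z^n(\theta)|_T\dd\lambda\to0$. By \eqref{eq:lip}, the only weak cluster point of $\Rc\K x^n$ is $\Rc\K x$. So $\Rc\K$ is weakly continuous on $\mathcal B$, and the Schauder-Tychonoff theorem solves \eqref{eq:fixed}.

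(b) Let $\Pi_n$ be finite-rank orthogonal projections increasing to $I$. Since $\|\mathcal C(I-\Pi_n)\|\to0$ for compact $\mathcal C$, some $\Pi=\Pi_n$ satisfies $\|\K(I-\Pi)\|<\alpha'$, with $\alpha'$ from Lemma~\ref{lem:gain}. By the contraction principle, the equation
$$
x=\Rc\big(\K(I-\Pi)x+z\big)
$$
has a unique solution $x(z)$, which is Lipschitz in $z\in\mathbb L$. By \eqref{eq:lip} and the Arzel\`a-Ascoli theorem, $z\mapsto\K\Pi x(z)$ is continuous and maps bounded sets to relatively compact sets.

Suppose that $z=\tau\K\Pi x(z)$ with $\tau\in[0,1]$. Then $x=x(z)$ solves $x=\Rc\big(\K(I-\Pi+\tau\Pi)x\big)$. As $\|I-\Pi+\tau\Pi\|\le1$, estimate \eqref{eq:growth} gives $\|x\|_{\mathbb L}\le r$, and so $\|z\|_{\mathbb L}\le\kappa r$. Schaefer's theorem provides a solution for $\tau=1$, and the corresponding $x$ solves \eqref{eq:fixed}.
\end{proof}

\begin{remark}\label{rem:kernel}
Case (a) covers every bounded operator given by a kernel $K$ for which the function $\theta'\mapsto\int\|K(\theta,\theta')\|\lambda(\mathrm d\theta)$ belongs to $L^2$. Indeed, $K\mathbf 1_{\{\|K\|\le n\}}$ is Hilbert-Schmidt, and the remainder tends to zero in the $L^2\to L^1$ norm by dominated convergence. This kind of compactness is classical for integral operators \cite{HS}.
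\end{remark}

\subsection{An Equation without Solutions}

The construction requires approximate eigenfunctions that are uniformly bounded.

\begin{assumption}\label{as:weyl}
The scalar operator $\K_0$ and the number $\rho\in\C\setminus\{0\}$ are such that $P=\rho^{-1}\K_0$, acting on $L^2(\Theta;\C)$, has the following properties.
\begin{enumerate}
\item[(a)] There is an orthonormal sequence $(e_n)$ with $\sup_n\|e_n\|_\infty<\infty$ and $\|Pe_n-e_n\|\to0$.
\item[(b)] Either $P$ is self-adjoint, in which case we set $\zeta=i$, or $\Theta$ is a torus with Haar measure and $P$ is translation invariant with $\|P\|\le1$, in which case we set $\zeta=1$.
\end{enumerate}
\end{assumption}

In both cases $P$ is normal and
\begin{equation}\label{eq:accretive}
(\zeta(I-P)v,v)\ge0\qquad\text{for all }v .
\end{equation}
We multiply the $e_n$ by a common constant so that $|e_n|\le1$, and define $\gamma>0$ by $\|e_n\|^2=8\gamma$. The size of a profile will be measured by
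$$
\mathcal E(y)=\int_\Theta\vartheta(y(\theta))\dd\lambda,\qquad \vartheta(y)=\sqrt{\gamma^2+|y|^2}-\gamma .
$$
Note that $\mathcal E(0)=0$ and $\mathcal E(y)\ge\|y\|_{L^1}-\gamma$.

\begin{lemma}\label{lem:sat}
Let $\eta\in(0,1)$ and $\zeta\in\{1,i\}$. There are $R>1$ and a smooth monotone map $N$ from $\{|v|<R\}\subset\C$ to $\C$, vanishing on $\{|v|\le1\}$, such that $v\mapsto v+\bar\zeta N(v)$ is a diffeomorphism onto $\C$. Its inverse $S$ is $(1+\eta)$-Lipschitz.
\end{lemma}

\begin{proof}
Choose a smooth, nondecreasing and unbounded function $\varphi$ on $[0,\infty)$ with $\varphi=0$ on $[0,1]$ and $r\varphi'(r)\le\eta$. Let $R$ be the first point at which $\varphi=\pi/2$. Put $a(r)=\tan\varphi(r)$ and $N(v)=a(|v|)v$. Since $ra(r)$ is nondecreasing, $N$ is the gradient of a convex function and is monotone.

The map $v\mapsto(1+\bar\zeta a(|v|))v$ commutes with rotations, and its modulus increases strictly from $0$ to $\infty$ as $|v|$ runs through $[0,R)$. It is therefore a bijection onto $\C$. If $\zeta=1$, its derivative is symmetric and at least $I$. If $\zeta=i$, its derivative in the radial and tangential frame at $v$, with $r=|v|$, is
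$$
M=\begin{pmatrix}1&a\\-a-ra'&1\end{pmatrix}.
$$
Here $\det M\ge1+a^2$ and $\|M\|\le\sqrt{1+a^2}+ra'\le(1+\eta)(1+a^2)$. For a $2\times2$ matrix $\|M^{-1}\|=\|M\|/|\det M|$, so $\|M^{-1}\|\le1+\eta$.
\end{proof}

\begin{proposition}\label{prop:core}
Suppose that Assumption~\ref{as:weyl} holds, and let $S$ be as in Lemma~\ref{lem:sat}. Let $D$ be a compact real-linear operator on $L^2(\Theta;\C)$ such that $(Dv,v)\ge0$, with equality only if $Pv=0$. For every $\ell>0$ there is a bounded measurable function $\Psi:\R\times\Theta\to\C$, smooth and $\ell$-Lipschitz in its first variable, for which
\begin{equation}\label{eq:core}
v=S\Big(Pv+\bar\zeta\big[\Psi(\mathcal E(Pv),\cdot)-Dv\big]\Big)
\end{equation}
has no solution $v\in L^2(\Theta;\C)$.
\end{proposition}

\begin{proof}
Let $(\chi_j)_{j\ge1}$ be smooth nonnegative functions on $\R$, each with bounded derivatives, that vanish on $[\gamma,\infty)$ and sum to one on $(-\infty,\gamma)$. Arrange that at each point at most two of them, with consecutive indices, are nonzero. Choose $1\ge\tau_1\ge\tau_2\ge\dots>0$ with $\tau_j\|\chi_j\|_{C^j}\le2^{-j}\ell$. Since $D$ is compact, $De_n\to0$. Passing to a subsequence, we may assume that
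\begin{equation}\label{eq:subseq}
(R+1)\big(\|Pe_j-e_j\|+\|De_j\|\big)\le\gamma\tau_{j+1}\qquad(j\ge1).
\end{equation}
Define
$$
\Psi(s,\theta)=\sum_{j\ge1}\tau_j\chi_j(s)e_j(\theta).
$$
This function has the stated regularity.

Suppose that $v$ solves \eqref{eq:core}, and put $s=\mathcal E(Pv)$. Then $|v|<R$ almost everywhere. Inverting $S$ and multiplying by $\zeta$ gives
\begin{equation}\label{eq:monotone}
\mathcal A(v):=\zeta(I-P)v+N(v)+Dv=\Psi(s,\cdot).
\end{equation}
In particular $N(v)\in L^2$. Each of the three terms of $\mathcal A$ is monotone and vanishes at $0$.

\emph{Case 1: $s\ge\gamma$.} The right side of \eqref{eq:monotone} is zero. Pairing with $v$ gives $(Dv,v)=0$. Hence $Pv=0$ and $s=0$, a contradiction.

\emph{Case 2: $s<\gamma$.} For some $j$ we have $\Psi(s,\cdot)=\tau e$, where $\tau_{j+1}\le\tau\le1$ and $e$ is a convex combination of $e_j$ and $e_{j+1}$. Thus $|e|\le1$, $N(e)=0$ and $\|e\|^2\ge4\gamma$. By \eqref{eq:subseq},
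$$
(R+1)\|\mathcal A(e)\|\le\gamma\tau,\qquad R\|Pe-e\|\le\gamma .
$$
Monotonicity and $\|v-e\|\le R+1$ give
$$
\tau(e,v-e)=(\mathcal A(v),v-e)\ge(\mathcal A(e),v-e)\ge-\gamma\tau ,
$$
so $(v,e)\ge3\gamma$. Since $P$ is normal, $\|P^*e-e\|=\|Pe-e\|$. Therefore
$$
\|Pv\|_{L^1}\ge(Pv,e)=(v,e)+(v,P^*e-e)\ge2\gamma .
$$
It follows that $s=\mathcal E(Pv)\ge\gamma$, again a contradiction.
\end{proof}

\subsection{An Admissible Game without Equilibrium}

An agent sees only finitely many numbers at each time, while \eqref{eq:core} contains the operator $D$, which has infinite rank. We compute $Dv$ by transmitting its Fourier-type coefficients one after another. For this it is enough that one population average can be recovered from the mean field.

\begin{definition}
An operator $\K'$ on $L^2_2$ \emph{reveals averages} if there are bounded measurable functions $\mathbf r,\mathbf s:\Theta\to\R^2$ such that
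\begin{equation}\label{eq:read}
\big\langle\mathbf r(\theta),\K'(z\mathbf s)(\theta)\big\rangle=\int_\Theta z\dd\lambda
\qquad\text{a.e., for every }z\in L^2_1 .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:none}
Suppose that Assumption~\ref{as:weyl} holds and that $k\ge6$. Let
$$
\K=\K_0^{(2)}\oplus\K'\oplus\K_0^{(k-4)},
$$
where $\K'$ is bounded and reveals averages. For every $T>0$ and $\Lambda>1$ there is a game of the form \eqref{eq:game}, with coefficients of class $C^\infty$ in $(t,x,u,m)$, that is admissible for $\K$, satisfies \eqref{eq:running} and $L_{\Gamma,m}|\rho|\le\Lambda\nu$, and has no equilibrium.
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1)$ with $(1+\eta)(1+2\eta)\le\Lambda(1-\eta)$, and take $S$ from Lemma~\ref{lem:sat}. We set $d=h=0$ in the coordinates after the sixth and ignore those coordinates. Write
$$
x=(x^1,x^2,x^3),\quad m=(m^1,m^2,m^3)\quad\text{in }\C\times\R^2\times\C .
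$$
The first block will carry the unknown of \eqref{eq:core}, the second will transmit averages, and the third will accumulate the damping term.

\emph{Step 1: test functions.} There are functions $z_j,z_j'$ of modulus at most one such that the real span of $(z_j)$ is dense in $L^2(\Theta;\C)$ and $Pz_j'=P^*z_j$. If $P$ is self-adjoint, take any such sequence $(z_j)$ and $z_j'=z_j$. On a torus, let $(z_j)$ list the characters and their multiples by $i$. Then $Pz_j=\pi_jz_j$ for some $\pi_j\in\C$, and we take $z_j'=(\bar\pi_j/\pi_j)z_j$, or $z_j'=z_j$ if $\pi_j=0$.

Choose nonzero smooth real functions $\varpi_j$ with disjoint supports in $(T/4,T/2)$ and $\|\varpi_j\|_{C^j}\le2^{-j}$. Choose a smooth function $\chi$ with $\chi=0$ on $[0,T/2]$ and $\chi(T)=1$. Put
$$
w_t=\sum_j\varpi_j(t)z_j,\qquad w_t'=\sum_j\varpi_j(t)z_j',\qquad
G(t,y,\theta)=\operatorname{Re}\big(y\,\overline{w_t(\theta)}\big)+\chi(t)\vartheta(y).
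$$

\emph{Step 2: the running coupling.} For $\delta>0$, let $d^1=0$ and
$$
d^2=\delta\,(\partial_tG)\Big(t,\frac{m^1}{\rho\phi(t)},\theta\Big)\mathbf s(\theta),\qquad
d^3=\frac{\delta}{\psi(t)}\langle\mathbf r(\theta),m^2\rangle\,w_t'(\theta),
$$
with $d=0$ for $t\le T/4$. The function $d$ vanishes at $m=0$ and has Lipschitz constant $O(\delta)$. By Lemma~\ref{lem:family}, we can fix $\delta$ so small that Assumption~\ref{as:small} and \eqref{eq:running} hold for every bounded Lipschitz $h$.

\emph{Step 3: the terminal coupling.} Define
$$
Dv=\eta\delta^2\int_0^T(Pv,w_t)\,P^*w_t\dd t .
$$
This operator is compact, being a norm-convergent integral of operators of rank at most one. Also $(Dv,v)=\eta\delta^2\int_0^T(Pv,w_t)^2\dd t$. If this vanishes, then $(Pv,z_j)=0$ for all $j$, and so $Pv=0$. Take $\Psi$ from Proposition~\ref{prop:core} with $\ell=\eta\delta/(|\rho|\,\|\mathbf r\|_\infty)$. Set $h^2=0$, $h^3=0$ and
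$$
h^1(m,\theta)=S\bigg(\frac{m^1}\rho+\bar\zeta\Big[\Psi\Big(\frac{\langle\mathbf r(\theta),m^2\rangle}\delta,\theta\Big)-\frac{\eta m^3}\rho\Big]\bigg).
$$
Then $|h|\le R$ and $\ell_h\le(1+\eta)(1+2\eta)/|\rho|$. The game is therefore admissible, and $L_{\Gamma,m}|\rho|\le\Lambda\nu$.

\emph{Step 4: the consistency condition.} Suppose that $x=\Rc m$ and $m=\K x$. Put $v=x_T^1$. We apply \eqref{eq:response} to each block in turn, recalling that $\phi(T)=\psi(T)=1$.

The first block gives $x_t^1=\phi(t)v$. Hence $m_t^1/(\rho\phi(t))=Pv$ does not depend on $t$, and the second block gives
$$
x_t^2(\theta)=\delta\psi(t)\,G(t,Pv(\theta),\theta)\,\mathbf s(\theta).
$$
By \eqref{eq:read},
$$
\langle\mathbf r,m_t^2\rangle=\delta\psi(t)\big[(Pv,w_t)+\chi(t)\mathcal E(Pv)\big].
$$
In particular $\langle\mathbf r,m_T^2\rangle=\delta\mathcal E(Pv)$. Since $\chi(t)w_t'=0$, the third block gives
$$
x_T^3=\delta^2\int_0^T(Pv,w_t)\,w_t'\dd t,\qquad\text{so}\qquad
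\frac{\eta m_T^3}\rho=\eta Px_T^3=Dv .
$$
The identity $v=h^1(m_T,\cdot)$ is now exactly \eqref{eq:core}, which has no solution.
\end{proof}

\subsection{Translation-Invariant Interactions}

Let $\Theta=\R^D/\mathbb Z^D$, $D\ge1$, with Haar measure. A scalar translation-invariant operator $\K_0$ multiplies the character $e^{2\pi i\langle n,\theta\rangle}$ by a number $a_n$, where $(a_n)$ is bounded and $a_{-n}=\bar a_n$. For compact $\mathcal C$, the essential norm of $\K_0^{(k)}+\mathcal C$ is
$$
\alpha=\limsup_{|n|\to\infty}|a_n| ,
$$
and $\K_0$ is compact exactly when $\alpha=0$. For $k\ge6$, let $\mathcal J$ be the operator whose kernel is the constant $k\times k$ matrix with ones in positions $(3,4)$ and $(4,3)$ and zeros elsewhere.

\begin{theorem}\label{thm:torus}
Let $\K_0$ be a scalar translation-invariant operator on a torus.
\begin{enumerate}
\item[(a)] If $\alpha=0$, then $\K_0^{(k)}+\mathcal C$ has the existence property for every $k$ and every compact $\mathcal C$.
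\item[(b)] If $\alpha>0$, then for every $k$ and every compact $\mathcal C$, each game that is admissible for $\K_0^{(k)}+\mathcal C$ and satisfies \eqref{eq:running} and $L_{\Gamma,m}\alpha\le\nu$ has an equilibrium.
\item[(c)] If $\alpha>0$ and $k\ge6$, there is a compact $\mathcal C$ with the following property. For every $T>0$ and $\Lambda>1$, some game that is admissible for $\K_0^{(k)}+\mathcal C$ and satisfies \eqref{eq:running} and $L_{\Gamma,m}\alpha\le\Lambda\nu$ has no equilibrium. If $\K_0$ is symmetric or antisymmetric, one can take $\mathcal C=c\mathcal J$ with any real $c\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:exist}. For (c), choose distinct frequencies $n_j$ with $a_{n_j}\to\rho$ and $|\rho|=\alpha$. The corresponding characters satisfy Assumption~\ref{as:weyl}(a).

If $\K_0$ is symmetric, all $a_n$ are real, and if it is antisymmetric, they are all purely imaginary. In either case $a_n/\rho$ is real, so $P$ is self-adjoint. On the third and fourth coordinates, $\K_0^{(k)}+c\mathcal J$ maps $(z,0)$ to $(\K_0z,c\int z\dd\lambda)$. This block reveals averages, with $\mathbf s=(1,0)$ and $\mathbf r=(0,1/c)$, and Theorem~\ref{thm:none} applies.

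In general, let $\widetilde\K_0$ have the multipliers $\widetilde a_n=\alpha a_n/\max(\alpha,|a_n|)$. It is a real operator of norm $\alpha$, and $\widetilde\K_0-\K_0$ is compact because $\widetilde a_n-a_n\to0$. Thus $\widetilde\K_0$ satisfies Assumption~\ref{as:weyl} with $\zeta=1$, and Theorem~\ref{thm:none} applies to $\widetilde\K_0^{(k)}+\mathcal J$.
\end{proof}

\section{Explicit Singular Kernels}\label{sec4}

We give two applications. In the first, the singular kernel itself reveals averages, so no perturbation is needed. In the second, the interaction is an average with respect to an atomless probability measure.

\subsection{Power Singularities on the Unit Interval}

Let $\Theta=[0,1]$ with Lebesgue measure. For $0\le s\le1$, let $\mathcal H_s$ be the scalar operator with kernel
$$
\frac{\operatorname{sgn}(\theta-\theta')}{|\theta-\theta'|^s},
$$
taken as a principal value when $s=1$. It compares the types below $\theta$ with those above $\theta$, giving more weight to nearby types. It is Hilbert-Schmidt exactly when $s<1/2$. Let $\mathcal H_+$ be the operator with kernel $1/(\theta+\theta')$.

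\begin{proposition}\label{prop:power}
\leavevmode
\begin{enumerate}
\item[(a)] For every $k$, the operators $\mathcal H_s^{(k)}$ with $s<1$ and the noncompact operator $\mathcal H_+^{(k)}$ have the existence property.
\item[(b)] The operator $\mathcal H_1^{(k)}$ has $\kappa=\alpha=\pi$. Every admissible game satisfying \eqref{eq:running} and $\pi L_{\Gamma,m}\le\nu$ has an equilibrium. If $k\ge6$, then for all $T>0$ and $\Lambda>1$, some admissible game satisfying \eqref{eq:running} and $\pi L_{\Gamma,m}\le\Lambda\nu$ has none.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $s<1$, the absolute row and column integrals of the kernel are bounded. Hence $\mathcal H_s$ is bounded by Schur's test, and Remark~\ref{rem:kernel} applies. The operator $\mathcal H_+$ is bounded by Hilbert's inequality, and its column integral $\log(1+1/\theta')$ belongs to $L^2$, so the same remark applies. It is not compact, since $z_n=\sqrt n\,\mathbf 1_{[0,1/n]}$ tends weakly to zero while $(\mathcal H_+z_n,z_n)\ge1/2$.

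(b) Convolution with the principal value of $1/\theta$ on $\R$ has the Fourier multiplier $-i\pi\operatorname{sgn}\xi$, and $\mathcal H_1$ is its compression to $[0,1]$. So $\|\mathcal H_1\|\le\pi$, and $P=\mathcal H_1/\rho$ is self-adjoint for $\rho=-i\pi$.

Let $e_n(\theta)=e^{2\pi in\theta}\mathbf 1_{[0,1]}(\theta)$. Its Fourier transform is that of $\mathbf 1_{[0,1]}$ translated by $n$, so its $L^2$ mass on negative frequencies tends to zero as $n\to+\infty$. Hence $\|Pe_n-e_n\|\to0$. Assumption~\ref{as:weyl} holds, and $\kappa=\alpha=\pi$. Finally,
$$
\theta\,(\mathcal H_1z)(\theta)-\mathcal H_1\big(\theta'\mapsto\theta'z(\theta')\big)(\theta)=\int_0^1z(\theta')\dd\theta' .
$$
Thus $\mathcal H_1^{(2)}$ reveals averages, with $\mathbf s(\theta)=(1,\theta)$ and $\mathbf r(\theta)=(\theta,-1)$. Theorems~\ref{thm:exist} and~\ref{thm:none} give the claim.
\end{proof}

\subsection{Cantor Measures and Pisot Numbers}

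For $\omega>2$, let $\mu_\omega$ be the law of $\frac14\sum_{j\ge1}\pm\,\omega^{-j}$ with independent fair signs. It is a symmetric atomless probability measure on a Cantor set in $[-1/4,1/4]$. On $\Theta=\R/\mathbb Z$, define
$$
(\mathcal M_\omega z)(\theta)=\int z(\theta-y)\,\mu_\omega(\mathrm dy).
$$
Because $\mu_\omega$ is singular, $\mathcal M_\omega$ is never Hilbert-Schmidt.

A Pisot number is a real algebraic integer larger than one whose other conjugates all have modulus less than one. Integers larger than one are included. By the theorem of Erd\H os and Salem \cite{Er,Sa}, for $\omega>2$ the Fourier transform $\widehat\mu_\omega(\xi)$ tends to zero as $|\xi|\to\infty$ in $\R$ if and only if $\omega$ is not a Pisot number.

\begin{proposition}\label{prop:pisot}
Let $\omega>2$. If $\omega$ is not a Pisot number, then $\mathcal M_\omega^{(k)}+\mathcal C$ has the existence property for every $k$ and every compact $\mathcal C$. If $\omega$ is a Pisot number, then $\mathcal M_\omega^{(k)}+c\mathcal J$ lacks it for every $k\ge6$ and every $c\ne0$.
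\end{proposition}

\begin{proof}
The operator $\mathcal M_\omega$ is symmetric, with multipliers $a_n=\widehat\mu_\omega(n)$. Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Expanding $\chi(y)e^{-2\pi i\xi y}$ in a Fourier series on $[-1/2,1/2]$ gives
$$
\widehat\mu_\omega(\xi)=\sum_{n\in\mathbb Z}\widehat\chi(\xi-n)\,a_n .
$$
Since $\widehat\chi$ decays rapidly, $a_n\to0$ if and only if $\widehat\mu_\omega(\xi)\to0$. Now apply Theorem~\ref{thm:torus}.
\end{proof}

For example, with $k=6$ and any $c>0$, the operator $\mathcal M_\omega^{(6)}+c\mathcal J$ has the existence property for $\omega=5/2$ and lacks it for $\omega=3$. Both operators are symmetric and preserve positivity, and neither gives positive weight to any single type.

\begin{remark}
Finite-rank truncations do not detect the absence of equilibrium. Take a game from Theorem~\ref{thm:none}, and let $\Pi_n$ be finite-rank orthogonal projections increasing to $I$. The game is admissible for each $\Pi_n\K\Pi_n$, so each truncated game has an equilibrium. No subsequence of the corresponding mean states converges in $\mathbb L$, because its limit would solve \eqref{eq:fixed}.
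\end{remark}

\section{Conclusion}\label{sec5}

The Hilbert-Schmidt hypothesis in \cite{WX} can be replaced by compactness from $L^2$ to $L^1$, but it cannot be replaced by boundedness. In state dimension at least six, no noncompact scalar translation-invariant operator on a torus can be added to the compact operators without losing the theorem. Under \eqref{eq:running}, the condition $L_{\Gamma,m}\alpha\le\nu$ restores existence, and its constant is optimal for every such operator.

Several questions remain. We have not minimized the state dimension, and we have proved sharpness for the terminal coupling only. Our counterexamples exclude exact equilibria and say nothing against approximate ones. We have not classified the translation-invariant operators that have the existence property with no added term. Finally, the construction needs uniformly bounded approximate eigenfunctions. The operator $\mathcal H_+$ shows that noncompactness alone is not enough, and a characterization of the existence property among all bounded operators is open.

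\begin{thebibliography}{99}

\bibitem{BWZ} E. Bayraktar, R. Wu, X. Zhang, Propagation of chaos of forward-backward stochastic differential equations with graphon interactions, arXiv:2202.08163.

\bibitem{CH} P. E. Caines, M. Huang, Graphon mean field games and their equations, \emph{SIAM J. Control Optim.} 59 (2021), 4373--4399.

\bibitem{CS} W. Chen, J. Shi, Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications, arXiv:2612.21350.

\bibitem{Da} G. Darbo, Punti uniti in trasformazioni a codominio non compatto, \emph{Rend. Sem. Mat. Univ. Padova} 24 (1955), 84--92.

\bibitem{Dj} M. F. Djete, Non-exchangeable mean field games with moderate interactions and common noise, arXiv:2605.14901.

\bibitem{Er} P. Erd\H os, On a family of symmetric Bernoulli convolutions, \emph{Amer. J. Math.} 61 (1939), 974--976.

\bibitem{HS} P. R. Halmos, V. S. Sunder, \emph{Bounded Integral Operators on $L^2$ Spaces}, Springer, 1978.

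\bibitem{HL} Z. Hellman, Y. J. Levy, Bayesian games with a continuum of states, \emph{Theor. Econ.} 12 (2017), 1089--1120.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{Ka} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, \emph{Proc. Imp. Acad. Tokyo} 19 (1943), 269--271.

\bibitem{KRS} M. A. Khan, K. P. Rath, Y. Sun, On the existence of pure strategy equilibria in games with a continuum of players, \emph{J. Econom. Theory} 76 (1997), 13--46.

\bibitem{LS} D. Lacker, A. Soret, A label-state formulation of stochastic graphon games and approximate equilibria on large networks, \emph{Math. Oper. Res.} 48 (2023), 1987--2018.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

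\bibitem{LSt} P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, \emph{Proc. Amer. Math. Soc.} 93 (1985), 633--639.

\bibitem{OO} G. Ochs, V. I. Oseledets, Topological fixed point theorems do not hold for random dynamical systems, \emph{J. Dynam. Differential Equations} 11 (1999), 583--593.

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{Sa} R. Salem, \emph{Algebraic Numbers and Fourier Analysis}, D. C. Heath, 1963.

\bibitem{Si} R. S. Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, \emph{Israel J. Math.} 138 (2003), 73--92.

\bibitem{WX} G. Wang, L. Xia, Kernel-based heterogeneous mean field games on a continuum type space, arXiv:2610.21423.

\bibitem{ZC} T. Zhang, P. E. Caines, Mean field games and control on large expander graphs, arXiv:2604.05294.

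\end{thebibliography}

\end{document}
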